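# Sharp Distributions of Conductance (All β) and Shot Noise (β = 2) and Associated Crossovers

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a chaotic cavity whose two ideal leads carry $N$ channels each, we find the probability density of the conductance up to a factor $1+o(1)$ as $N\to\infty$. The result is uniform over the whole support and holds for every fixed Dyson index $\beta>0$. The two third-order transitions of the large deviation law are rounded over windows of width $N^{1/3}$, one by the Tracy–Widom distribution and the other by a functional of the Airy$_\beta$ process. For $\beta=2$ we obtain the density of the shot noise with the same precision, again on its whole support.

---

The current through a chaotic quantum dot, and the noise of that current, vary from sample to sample. For two ideal leads with $N$ channels each, both depend only on the transmission eigenvalues $T_1,\dots,T_N\in[0,1]$. The conductance is $G=\sum_iT_i$ and the shot noise power is $P=\sum_iT_i(1-T_i)$ [1].

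In random matrix theory the $T_i$ have joint density proportional to

$$\prod_{j<k}|T_j-T_k|^{2\theta}\prod_{i=1}^NT_i^{a-1}(1-T_i)^{b-1},\qquad\theta=\beta/2,\tag{1}$$

with $a=\theta$ and $b=1$. We allow any fixed $\theta,a,b>0$. This includes leads whose channel numbers differ by a fixed amount. The reflection $T\to1-T$ exchanges $a$ and $b$.

Vivo, Majumdar and Bohigas [2] computed $\lim N^{-2}\ln\mathcal P$ for the densities $\mathcal P(G,N)$ and $\mathcal P(P,N)$. They found third-order transitions at $G=N/4,\,3N/4$ and at $P=N/16,\,3N/16$. The joint rate function came later [3]. At finite $N$ one knows the power laws at the endpoints [4], a Painlevé V formula for $\beta=2$ [5], and recursions based on the largest Laguerre eigenvalue [6]. For $\beta=2$ the conductance density is also known asymptotically near its centre [7].

Coulomb gas partition functions have precise expansions away from critical points [8], and Tracy–Widom crossovers are expected at third-order transitions [9]. The closest work is that of Liu and Zhang [10], who prove the Tracy–Widom left tail predicted in [11]. They analyse the Laguerre gap probability that corresponds to $a=b=1$ in (6) below. None of these works gives the densities across the transitions.

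This Letter replaces the logarithmic asymptotics of [2] by asymptotic equivalents, for the conductance at all $\beta$ and for the shot noise at $\beta=2$. Write $\sim$ for a ratio tending to 1, and put

$$\sigma=\theta-1,\quad\gamma=b-1,\quad\omega=\frac{\gamma(\gamma+\sigma)}{4\theta},\quad\kappa_c=\frac{4(c-\theta)^2-3\sigma^2-\theta}{8\theta},$$

$$A=N[a+\theta(N-1)],\qquad K=K_N^{a,b}=\prod_{j=0}^{N-1}\frac{\Gamma(a+b+\theta(N+j-1))}{\Gamma(b+\theta j)}.$$

For $|g|<1$ let $w=\sqrt{1-g^2}$ and

$$U(g)=e^{N[(b-a)g+\sigma(1-w)]}\Big(\frac{1+w}2\Big)^{\sigma N+\sigma(a+b-2)/2\theta}(1-g)^{\kappa_b}(1+g)^{\kappa_a}.$$

For $0<\delta<1$ let $\rho=(1+\sqrt\delta)/2$, $\nu=(1-\sqrt\delta)/(1+\sqrt\delta)$ and $m(\delta)=2\ln\rho+\nu$.

Let $\zeta_1>\zeta_2>\cdots$ be the Airy$_\beta$ points and $F_\beta(t)=\Pr(\zeta_1<t)$ the Tracy–Widom law [12]. Define

$$\mathcal S(u)=\lim_{R\to\infty}\Big\{\sum_i\Big[\frac1{u-\zeta_i}-\frac1{R-\zeta_i}\Big]-\sqrt R\Big\}\quad\text{(in probability)},$$

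$$\mathcal F_b(t)=\lim_{z\to\infty}z^{-\omega}e^{-\frac23\gamma(t+z)^{3/2}}\Big\langle e^{-\gamma\int_t^{t+z}\mathcal S(u)\,du}\,\mathbf 1_{\zeta_1<t}\Big\rangle.\tag2$$

Note that $\mathcal F_1=F_\beta$. The exponential of $\int\mathcal S$ plays the role of the stochastic Airy function [13]. For $\beta=2$, related limits are described by Painlevé equations [14].

**Theorem 1.** *Fix $\theta,a,b>0$. The limits above exist, and $\mathcal F_b$ is positive and continuous. Let $G=Nx$, where $x\in(0,\frac12]$ may depend on $N$, and put $\delta=1-4x$ and $t=(2N)^{2/3}\delta$.*

*(i) If $t\to-\infty$, then with $g=2-4x$,*

$$\mathcal P(G,N)\sim\sqrt{\frac{8\theta}\pi}\,U(g)\exp\Big[-8\theta\Big(G-\frac N2\Big)^2-\frac1{2\theta}\Big(b-a+\frac{\sigma g}{1+w}\Big)^2\Big].\tag3$$

*In the two remaining cases,*

$$\mathcal P(G,N)\sim K\frac{G^{A-1}}{\Gamma(A)}\,V\,e^{\gamma\nu(2a-2\theta-\gamma\nu)/2\theta}.\tag4$$

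*(ii) If $t$ has a finite limit, (4) holds with $\nu=1$ and*

$$V=e^{\gamma N(1-\ln4+\delta)}\,2^{-\gamma(a-1)/\theta}(2N)^{2\omega/3}\mathcal F_b(t).$$

*(iii) If $t\to+\infty$, (4) holds with $V=e^{\gamma Nm(\delta)}\rho^{\gamma(a+b-2)/\theta}\delta^{-\omega}$.*

The range $x>\frac12$ follows by reflection. Every sequence $x$ has a subsequence in one of these cases, and in this sense the result is uniform.

For the cavity, the power law that is exact for $G<1$ [4] survives up to $G=N/4$, where it is cut off by $F_\beta(t)$. The crossover at $3N/4$ is $\mathcal F_{\beta/2}$. For $\beta\ne2$, the pure Gaussian is wrong by a factor exponential in $N$ at every fixed $x\neq\frac12$ of the central region.

**Theorem 2.** *Let $\beta=2$ and $a=b=1$. Let $P=Nx$, where $x\in(0,\frac14)$ may depend on $N$. Put $N_1=\lceil N/2\rceil$, $N_2=\lfloor N/2\rfloor$, $t_-=N^{2/3}(1-16x)$ and $t_+=N^{2/3}(16x-3)$, and set $F_2(+\infty)=1$.*

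*(i) If $t_+\to-\infty$ and $t_-\to t\in[-\infty,\infty)$, then*

$$\mathcal P(P,N)\sim\frac8{\sqrt\pi}\,e^{-64(P-N/8)^2}(3-16x)^{-1/4}F_2(-2^{1/3}t).$$

*(ii) If $t_+\to t\in(-\infty,\infty]$, then*

$$\mathcal P(P,N)\sim4K_{N_1}^{1/2,1}K_{N_2}^{3/2,1}\frac{(N-4P)^{N^2/2-1}}{\Gamma(N^2/2)}F_2(t)^2.$$

*(iii) If $t_-\to+\infty$, then with $\delta=1-16x$ and $A_-=\lceil N^2/2\rceil$,*

$$\mathcal P(P,N)\sim4K_{N_1}^{1,1/2}K_{N_2}^{1,3/2}\frac{(4P)^{A_--1}}{\Gamma(A_-)}\,\rho^{(-1)^N/2}\delta^{-1/8}.$$

We begin with the Laplace transform $\Phi(s)=\langle e^{-sG}\rangle$, as in [2]. Put $s=4\theta Ng$. For $g>0$, let $n=Ng$, $\delta=1-1/g$ and $t=(2N)^{2/3}\delta$. Rescaling and Selberg's integral give

$$\Phi(s)=Ks^{-A}Z_\infty,\qquad Z_v=\Big\langle\prod_i\Big[\frac{y_i(1+v)}{v+y_i}\Big]^\gamma\mathbf 1_{y_i>0}\Big\rangle_{\rm Lag}.\tag5$$

Here $y_i=1-\lambda_i/s$, and the $\lambda_i$ have the Laguerre density, proportional to $\prod|\lambda_j-\lambda_k|^{2\theta}\prod\lambda_i^{a-1}e^{-\lambda_i}$. The parameter $v\in(0,\infty]$ is auxiliary. We shall prove

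$$\Phi(s)=e^{-\theta N^2(2g-g^2/2)}\,U(g)\,e^{O(N^{-1}(1-|g|)^{-3/2})}\qquad\text{for }1-|g|\ge N^{-2/3},\tag6$$

$$Z_\infty\sim V\qquad\text{in cases (ii) and (iii) of Theorem 1}.\tag7$$

We use one result of [12] (Theorems 1.3, 1.4 and Proposition 3.5). Any fixed number of the largest values of $(2N)^{2/3}(\lambda_i/4\theta N-1)$ converge jointly in law to the first $\zeta_i$. Moreover, $\zeta_k\to-\infty$ and $F_\beta>0$.

Until (6) and (7) are proved, averages and norms $\|\cdot\|_p$ refer to the Coulomb gas on $(0,1)$ with partition function $Z_v$. Its one-body weight is

$$e^{\varphi(y)}\propto(1-y)^{a-1}e^{sy}\Big(\frac y{v+y}\Big)^\gamma,$$

where the last factor is $y^\gamma$ for $v=\infty$. For smooth $f$ vanishing at 0 and 1, put $X_f=\sum_if(y_i)\partial_i$ and

$$D_f=\sum_i(f'+f\varphi')(y_i)+\theta\sum_{i\ne j}\frac{f(y_i)-f(y_j)}{y_i-y_j}.$$

Integration by parts gives the loop equation $\langle D_f\psi\rangle=-\langle X_f\psi\rangle$, and in particular $\langle D_f\rangle=0$. Take $\psi=D_f^{p-1}$ with $p$ even, treating real and imaginary parts separately. Hölder's inequality yields

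$$\|D_f\|_p^2\lesssim\Big\|\sum_i|f(y_i)\,\partial_iD_f|\Big\|_{p/2}.\tag8$$

Using high moments of loop equations in this way is an idea from [15]. Constants in $\lesssim$ and $\asymp$ are uniform in large $N$, in $g>0$, in $v$, and in $b$ on compact subsets of $(0,\infty)$.

For $\operatorname{Re}u>0$ define $q=u(1+u)$, $\Sigma(u)=\sum_i(u+y_i)^{-1}$ and $Y=\Sigma-2n$. The equilibrium value of $Y$ is

$$Y_0=-2n\frac{u+\delta/2}{\sqrt q}\quad(\delta\le0),\qquad Y_0=-2n\sqrt{\frac{u+\delta}{1+u}}\quad(\delta\ge0).$$

Put $W=Y-Y_0$, $Q=qY_0^2$ and $E=qY^2-Q$. For $f_u(y)=y(1-y)/(u+y)$, partial fractions give

$$D(u):=D_{f_u}=\theta E+\mathcal L\Sigma-\gamma\Upsilon+sG-\theta N^2+\theta n^2\delta^2\mathbf 1_{\delta<0}-(a+b-1-\theta)N.\tag9$$

Here $G=\sum_i(1-y_i)$,

$$\mathcal L=\sigma q\,\partial_u+\gamma(1+u)+(a-1)u,\qquad\Upsilon(u)=\sum_i\frac{f_u(y_i)}{v+y_i},$$

and $\Upsilon=0$ for $v=\infty$.

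The relevant scales are

$$\Delta=\max(|\delta|,N^{-2/3}),\quad h(d)=n\min(1,d+\Delta)^{1/2},\quad h_0=h(0),\quad M=\Delta h_0\ge\tfrac12.$$

We distinguish two cases:

- In case I, $\delta\le-N^{-2/3}$. We set $\ell=\Delta/8$, and $Y_0$ vanishes at $u_*=\Delta/2$.
- In case II, $\delta>-N^{-2/3}$. We set $\ell=1/h_0$.

Let $L=\ln(2+\Delta/\ell)$, which is bounded in case I. Write $\xi\prec x$ if $\|\xi\|_p\le C_pL^{C_p}x$ for every $p$. Let $\Omega=\{|u|\ge\ell,\ |\arg u|\le\pi/4\}$.

**Lemma 1.** *On $\Omega$ we have $E\prec h(|u|)$ and $W\prec1/|q|$. For $|u|\ge2\ell$ and $|\arg u|\le\pi/6$ we also have $W^{(k)}\prec1/|u^kq|$.*

*Proof.* We first bound the oscillation of $E$, and then its value at $\ell$. Liu and Zhang [10] control a similar integration constant by Rouché's theorem. We use the monotonicity of $Y$ instead, which works on both sides of the transition.

Take $d\ge\ell$, $\operatorname{Re}u>0$ and $d/2\le|u|\le5d/2$. Let $f=f_u-f_d$, so that $|f|\lesssim dy/(d+y)^2$. By (9), $D_f$ is $\theta[E(u)-E(d)]$ plus the increment of $\mathcal L\Sigma-\gamma\Upsilon$.

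Suppose $d\le1$, and put $k_d=|Y(d)|+|Y(2d)|+1/d$. Since $d|\Sigma'(d)|\le2[Y(d)-Y(2d)]$, both $d|\Sigma'(d)|$ and $|Y(u)|$ are $O(k_d)$. The increment is $O(k_d+nd)$, and

$$|\partial_iD_f|\lesssim\frac{dk_d+d/y_i}{(d+y_i)^2}.$$

The sum in (8) is therefore $O(k_d^2)$, and $\|E(u)-E(d)\|_p\lesssim\|k_d\|_p+nd$.

Suppose $d\ge1$. Then $d\gtrsim1+\Delta\ge N/n$, so $|Y(u)|\lesssim n$. The increment is $O(N/d)$, and $|\partial_iD_f|\lesssim n+1/(y_id)$. Hence

$$\|E(u)-E(d)\|_p\lesssim(nN/d)^{1/2}\lesssim n[(1+\Delta)/d]^{1/2}.$$

For $d=2^j\ell$, let $e_d$ be the supremum of $|E(u)-E(d)|$ over $u\in\Omega$ with $d\le|u|\le2d$. By the mean value property, $e_d$ obeys the same bounds. Define

$$\Pi=1+\sup_{\ell\le d\le2}\frac{\|Y(d)\|_p}{h(d)}<\infty,\qquad\Lambda=1+\sum_{d=2^j\ell}\frac{e_d}{h_0(1+d/\Delta)^{3/4}},$$

with $\Pi=1$ if $\ell>2$. When $\ell\le2$ we have $1/\ell\lesssim h_0$. Thus $\|e_d\|_p\lesssim\Pi h(d)$ in all cases. Since $h(d)\le h_0(1+d/\Delta)^{1/2}$, we get $\|\Lambda\|_p\lesssim\Pi L$. Also,

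$$|E(u)-E(\ell)|\le\Lambda h_0(1+|u|/\Delta)^{3/4}\quad\text{on }\Omega.\tag{10}$$

On the positive axis $E\ge-Q$. We have $Q(u_*)=0$ in case I, and $Q(\ell),Q(2\ell)\lesssim h_0$ in case II. By (10), $E(\ell)\ge-C\Lambda h_0$.

For the upper bound, note that $Y$ decreases to $-2n$ along the positive axis. There are two possibilities.

- If $Y(\ell)\le0$, then $Y(\ell)^2\le Y(2\ell)^2$. In case I we have $Y_0(\ell)^2\ge Y_0(2\ell)^2$, and in case II we use $Q(2\ell)\lesssim h_0$. Either way, $E(\ell)\le\lambda E(2\ell)+Ch_0$ with $\lambda=q(\ell)/q(2\ell)\le\frac12$. So $E(\ell)\le C\Lambda h_0$.
- If $Y(\ell)>0$, then $Y(u_0)=0$ for some $u_0>\ell$, and $E(u_0)=-Q(u_0)$. For $u\ge\Delta$ we have $Q(u)\ge n^2u^2\gtrsim h_0(u/\Delta)^2$. Maximizing the resulting bound from (10) over $u_0$ gives $E(\ell)\le Ch_0\Lambda^{8/5}$.

Consequently $|E(\ell)|\lesssim h_0\Lambda^{8/5}$. For $\ell\le d\le2$ this gives

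$$|Y(d)|\le|Y_0(d)|+|E(d)/q(d)|^{1/2}\lesssim h(d)\Lambda^{4/5}.$$

Hence $\Pi\lesssim(\Pi L)^{4/5}$, so $\Pi\lesssim L^4$ and $\Lambda\prec1$. Summing the $e_d$ shows that the supremum of $|E|$ over $\Omega\cap\{|u|\le d\}$ is $\prec h(d)$.

In case I remove the disc $|u-u_*|<\Delta/4$ from $\Omega$. On what remains, $|Y_0|\asymp h(|u|)$. Let $\eta_d$ be the supremum of $|E/Q|$ over the part with $|u|\ge d$. A dyadic sum gives $\eta_d\prec1/[q(d)h(d)]$.

On that part $(Y/Y_0)^2=1+E/Q$, and $|Y/Y_0-1|\lesssim\eta_d$. This is trivial if $\eta_d\ge\frac12$. Otherwise it holds because the set is connected and $Y/Y_0\to1$ at infinity. Thus $W\prec1/|q|$. Cauchy's formula covers the removed disc and the derivatives. ∎

We now prove (6). By reflection we may assume $g>0$, so we are in case I, with $v=\infty$. Put

$$H=\mathcal L(2n+Y_0)-(a+b-1-\theta)N,\qquad R=\theta qW^2+\mathcal LW.$$

Then (9) reads

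$$D=2\theta qY_0W+H+R+s\big[G-N(\tfrac12-\tfrac g4)\big].\tag{11}$$

On the disc $|u-u_*|\le\Delta/4$, Lemma 1 gives $R\prec1/\Delta$ and $R'\prec1/\Delta^2$. Use $\langle D(u)-D(u_*)\rangle=0$ on its boundary, and then the maximum principle. This yields

$$\langle W\rangle=W_1+O\Big(\frac1{q(\Delta)M}\Big),\qquad W_1=-\frac{H-H(u_*)}{2\theta qY_0}.$$

Explicitly, with $j(u)=(a-\frac{1+\theta}2)u+(b-\frac{1+\theta}2)(1+u)$,

$$H=2n\big(j+\tfrac\sigma2q'-\sigma\sqrt q\big)+jY_0-(a+b-1-\theta)N,$$

$$2\theta\sqrt q\,W_1=a+b-2-\sigma\frac{\sqrt{q(u)}-\sqrt{q(u_*)}}{u-u_*}-\frac j{\sqrt q}.$$

For the variance, apply the loop equation with $f=\partial_uf_u$ and $\psi=W(u)$. It gives $\langle D'W\rangle=-\frac16\langle(q\Sigma)'''\rangle$. At $u_*$ we have $(qY_0)'=-2n\sqrt q$ and $(qY_0)'''=3n/(2q^{3/2})$. Using the derivative of (11),

$$-4\theta n\sqrt q\,\operatorname{Var}W=-\frac n{4q^{3/2}}+O(\Delta^{-3}),\qquad\text{so}\quad\theta q\operatorname{Var}W=\frac1{16q}+O\Big(\frac1{\Delta M}\Big).$$

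At $u_*$ we have $\sqrt q=w/2g$, $(\sqrt q)'=1/w$ and $(\sqrt q)''=-1/(4q^{3/2})$. Substituting these into $H$ and into $\theta qW_1^2+\mathcal LW_1+1/(16q)$ gives

$$H(u_*)=N[(b-a)g+\sigma(1-w)],$$

$$\langle R(u_*)\rangle=\frac{\sigma(a+b-2)}{2\theta}\Big(1-\frac1w\Big)-\frac{\kappa_bg}{1-g}+\frac{\kappa_ag}{1+g}+O\Big(\frac1{\Delta M}\Big).$$

The explicit terms add up to $g\,\partial_g\ln U$. Since $\langle D(u_*)\rangle=0$,

$$g\,\partial_g\ln\Phi=-s\langle G\rangle=-\theta N^2(2g-g^2)+g\,\partial_g\ln U+O(1/\Delta M).$$

Here $g\Delta=1-g$ and $M\asymp N(1-g)^{3/2}$. Integrating from $g=0$ proves (6).

For (7) we must control the charges close to the wall $y=0$. From here until (7) is proved, $t$ is bounded below, and constants may depend on the bound. Then $\ell h_0\asymp1$.

For $\ell\le r\le\frac18$ put $\mu_r=r^2|\Sigma'(r)|$. Up to a constant, $\mu_r$ bounds the number of charges in $[0,4r]$. Also $\mu_r\le2r[Y(r)-Y(2r)]$. If $y\le2r$, then

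$$\sum_{y_j>4r}\frac1{y_j-y}\le\Sigma(r)+\frac{C\mu_r}r.$$

Hence, for $f\ge0$ supported in $[0,2r]$,

$$D_f\ge\sum_i\Big[f'+\frac{\gamma vf}{y(v+y)}\Big](y_i)+\theta\sum_{\substack{i\ne j\\y_i,y_j\le4r}}\frac{f(y_i)-f(y_j)}{y_i-y_j}+2\theta B_r\sum_if(y_i),\tag{12}$$

where $B_r=-Y(r)-C(1+\mu_r)/r$. The middle sum is at least $-C\mu_r^2$ whenever $f'\ge-C$.

Fix a smooth nonincreasing $\chi$ equal to 1 on $[0,1]$ and to 0 beyond 2. Put $\alpha=\frac12\min(1,b)$ and take $r=\ell$, $f=\ell^\alpha y^{1-\alpha}\chi(y/\ell)$. The identity $\langle D_f\rangle=0$ still holds because $\alpha<b$. For $y\le\ell$ the first bracket in (12) is at least $\alpha(\ell/y)^\alpha$. By Lemma 1, $\mu_\ell\prec1$ and $\ell Y(\ell)\prec1$. Therefore

$$\Big\langle\sum_{y_i\le\ell}(\ell/y_i)^\alpha\Big\rangle\lesssim L^C\Pr(y_{\min}\le2\ell)^{1/2}.\tag{13}$$

We shall combine this with the elementary bound

$$0\le\int_0^\ell[Y(u)-Y(\ell)]\,du\lesssim\mu_\ell+\sum_{y_i\le\ell}(\ell/y_i)^\alpha.\tag{14}$$

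Consider first case (iii), with $v=\infty$. Now $\Delta=\delta$, $\ell=\delta/M$ and $M\to\infty$. On $u\ge0$ we have $-Y_0\ge2h_0$ and $|Y_0'|\lesssim h_0/\delta$. Put $r=\delta M^{-1/2}$, so that $rh_0=M^{1/2}$. Lemma 1 gives $\mu_r\prec1$ and $B_r\ge2h_0-\xi/r$ with $\xi\prec1$. The same holds at $r/4$.

Taking $f=y\chi(y/r)$ in (12) shows that the mean number of charges in $[r/4,r]$ is $O(L^CM^{-1/2})$. Next take $f=y\chi(4y/r)$ and use (12) at scale $r/4$. Outside an event of probability $O(L^CM^{-1/2})$, the interval $[r/4,r]$ is empty and $B_{r/4}\ge0$. There $D_f$ is at least $\min(1,b)$ times the number of charges below $r/4$. The negative part of $D_f$ is always $\prec1$. So $\langle D_f\rangle=0$ and Hölder's inequality give

$$\Pr(y_{\min}\le r)\lesssim M^{-2/5}.$$

If $y_{\min}>r$, then $|W(u)|\lesssim|W(r)|+(1+\mu_r)/r$ for all $0\le u\le r$. On the complementary event use Lemma 1 for $u\ge\ell$, and (13)–(14) for $u\le\ell$. With $r_1=\delta M^{-3/4}$ we obtain

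$$r_1\langle|W(r_1)|\rangle\lesssim M^{-1/5},\qquad\int_0^{r_1}\langle|W|\rangle\,du\lesssim M^{-1/6}.\tag{15}$$

Equation (11) remains valid, with a different $u$-independent term. For $u\ge r_1$ we have $R\prec1/r_1=h_0M^{-1/4}$. Also $H(r_1)-H(0)=O(h_0M^{-3/4})$. Thus $\langle D(u)-D(r_1)\rangle=0$ and (15) give

$$\langle W\rangle=W_2+O\Big(\frac{M^{-1/5}\sqrt\delta}{uJ}\Big),\qquad J=\sqrt{(u+\delta)(1+u)},$$

where $W_2=-[H-H(0)]/(2\theta qY_0)$. Explicitly,

$$2\theta W_2=\frac{a+b-2}J+\frac\gamma u\Big(\frac{\sqrt\delta}J-1\Big)-\frac{a-1}{1+u}-\frac{\sigma(1-\delta)}{2J^2}.$$

The error integrates to $O(M^{-1/5}\ln M)$ over $u\ge r_1$, and $W_2=O(1/\delta)$ on $[0,r_1]$. The substitution $\tau^2=(u+\delta)/(1+u)$ gives

$$\int_{u_1}^\infty\Big[\frac N{1+u}-2n+2n\sqrt{\frac{u+\delta}{1+u}}\Big]du=Nm\Big(\frac{u_1+\delta}{1+u_1}\Big).\tag{16}$$

Therefore

$$\begin{aligned}\partial_\gamma\ln Z_\infty&=\Big\langle\sum_i\ln y_i\Big\rangle=\int_0^\infty\Big[\frac N{1+u}-\langle\Sigma\rangle\Big]du\\&=Nm(\delta)+\frac{a-1+2\gamma}\theta\ln\rho-\frac{\sigma+2\gamma}{4\theta}\ln\delta+O(M^{-1/6}).\end{aligned}$$

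At $\gamma=0$ we have $Z_\infty=\Pr_{\rm Lag}(\lambda_{\max}<s)\to1$ by [12]. Integrating in $\gamma$ proves (7) in case (iii).

We turn to the critical window, where $t$ converges. Now $L$ and $M$ are bounded, and $\ell\asymp\Delta\asymp1/h_0\asymp\varepsilon:=(2N)^{-2/3}$. We move $v$ from $v_0=z\varepsilon$ to infinity, where $z$ is large and fixed. The constants in the $O$ terms will not depend on $z$. We use

$$\partial_v\ln Z_v=\gamma\Big[\frac N{1+v}-\langle\Sigma(v)\rangle\Big],\qquad\Upsilon(u)=2nu+\frac{(qY)(v)-(qY)(u)}{v-u}+\text{const}.$$

Put $Y_c=-2n\sqrt{u/(1+u)}$, so that $Y_0-Y_c=O(n\Delta/\sqrt q)$ on $\Omega$. By Lemma 1, the following hold for $v\ge v_0$, up to errors $\prec h_0$:

$$\begin{aligned}E(v)-E(2\ell)&=2(qY_cW)(v),\\\mathcal L\Sigma(v)-\mathcal L\Sigma(2\ell)&=2n(a+b-2)v+\mathcal LY_c(v),\\\Upsilon(v)-\Upsilon(2\ell)&=2nv+(qY_c)'(v)-(qY_c)(v)/v.\end{aligned}$$

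Since $qY_c=-2nv\sqrt q$ at $u=v$, the equation $\langle D(v)-D(2\ell)\rangle=0$ becomes

$$2\theta\langle W(v)\rangle=(a-1)\Big(\frac1{\sqrt q}-\frac1{1+v}\Big)-\frac{\sigma+\gamma}{2q}+O\Big(\frac{\sqrt\varepsilon}{v\sqrt q}\Big).$$

If $\delta<0$, the two expressions for $Y_0$ differ at $u=v$ by no more than this error, so (16) still applies. Integration gives

$$\ln\frac{Z_\infty}{Z_{v_0}}=\gamma Nm\Big(\frac{v_0+\delta}{1+v_0}\Big)-\frac{\gamma(a-1)}\theta\ln2-\omega\ln v_0+O(z^{-1/2})+o(1).$$

Let $\langle\cdot\rangle_0$ denote the gas with $\gamma=0$. This is the Laguerre ensemble conditioned on $\lambda_{\max}<s$, an event whose probability we call $Z_0$. With $\Theta=\int_0^{v_0}Y\,du$,

$$Z_{v_0}=(1+v_0)^{\gamma N}e^{-2\gamma nv_0}Z_0\langle e^{-\gamma\Theta}\rangle_0.$$

Using $m(\delta)=1-\ln4+\delta-\frac43\delta^{3/2}+O(\delta^2)$, we arrive at

$$\frac{Z_\infty}{e^{\gamma N(1-\ln4+\delta)}2^{-\gamma(a-1)/\theta}\varepsilon^{-\omega}}=z^{-\omega}e^{-\frac23\gamma(t+z)^{3/2}}Z_0\langle e^{-\gamma\Theta}\rangle_0\;e^{O(z^{-1/2})+o(1)}.\tag{17}$$

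It remains to let $N\to\infty$ at fixed $z$. By (13) with $\gamma=0$, the probability of a Laguerre eigenvalue within $\eta\varepsilon s$ below $s$, and none above $s$, is $O(\eta^{1/2})$. Hence $F_\beta$ has no atoms. By [12], $Z_0\to F_\beta(t)$, and the smallest $y_i/\varepsilon$ converge in law to $t-\zeta_i$ conditioned on $\zeta_1<t$.

For any $z_1\ge z$,

$$\Theta=z\varepsilon Y(\varepsilon z_1)+\sum_i\Big[\ln\Big(1+\frac z{y_i/\varepsilon}\Big)-\frac z{z_1+y_i/\varepsilon}\Big].$$

By Lemma 1, $\varepsilon Y(\varepsilon z_1)=-\sqrt{t+z_1}+O(1/z_1)+o(1)$ in $L^2$. For $z_2\ge z_1$, the terms with $y_i/\varepsilon>z_2$ contribute at most

$$Czz_1\varepsilon^2|\Sigma'(\varepsilon z_2)|\prec zz_1z_2^{-1/2}.$$

Let $N$, then $z_2$, then $z_1$ tend to infinity. These two bounds show that the sum defining $\mathcal S$ converges and that its $R$-dependence is Cauchy in probability. They also show that $\Theta$ converges in law to $\int_t^{t+z}\mathcal S$, conditioned on $\zeta_1<t$.

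For any $\gamma'>-1$, tilting $\langle\cdot\rangle_0$ by $e^{-\gamma'\Theta}$ produces our gas with $b=1+\gamma'$ and $v=v_0$. There $\langle|\Theta|\rangle$ is bounded, by Lemma 1 and (13)–(14). So $\partial_{\gamma'}\ln\langle e^{-\gamma'\Theta}\rangle_0$ is bounded on compact subsets of $(-1,\infty)$. It follows that $e^{-\gamma\Theta}$ is uniformly integrable, and $Z_0\langle e^{-\gamma\Theta}\rangle_0$ tends to the average in (2).

The left side of (17) does not depend on $z$. Hence the logarithm of the expression in (2) is Cauchy as $z\to\infty$, and the left side tends to $\mathcal F_b(t)\in(0,\infty)$. This holds along every convergent sequence of values of $t$, so $\mathcal F_b$ is continuous. This completes the proof of (7).

Our next task is to invert the Laplace transform. Write

$$\mathcal P(G,N)=\Phi(s)e^{sG}p_s(G),\tag{18}$$

where $p_s$ is the density of $G$ when (1) is tilted by $e^{-sG}$. The following lemma uses integration by parts and negative moments, as in [16].

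**Lemma 2.** *Put $\hat g=\max(1,|g|)$, and suppose that $\|G\|_p\lesssim N/\hat g$ for all $p$ in the tilted ensemble. If $\hat gG$, after centring, converges in law to a Gaussian, then its density converges uniformly.*

*Proof.* We work in the variables $T_i$. For $f=T(1-T)(1-2T)$ we have $0\le X_fP\le P$. With $x_i=1-2T_i$, the difference quotients of $f$ equal $\frac12(x_i^2+x_ix_j+x_j^2-1)$. Hence

$$D_f\ge\tfrac12\theta N^2-(4\theta N+|s|)P-CN.$$

For large $N$ this exceeds $\theta N^2/4$ when $P\le P_0:=N/(64\hat g)$. Take $\psi=[(P+\eta)^{-p}-(P_0+\eta)^{-p}]_+$ in the loop equation. Then

$$\tfrac14\theta N^2\langle\psi\rangle\le p\langle\psi\rangle+pP_0^{-p}.$$

Letting $\eta\to0$ gives $\|1/P\|_p\lesssim\hat g/N$.

Now take $f=T(1-T)$. Then $X_fG=P$, $|X_fP|\le P$ and $|\partial_iD_f|\lesssim N\hat g$. Since $P\le G$, (8) gives $\|D_f\|_p\lesssim N$. The loop equation with $\psi(G)/P$ gives

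$$\langle\psi'(G)\rangle=-\Big\langle\psi(G)\Big(\frac{D_f}P-\frac{X_fP}{P^2}\Big)\Big\rangle.$$

The last bracket has $L^2$ norm $O(\hat g)$, so $\hat gG$ has bounded Fisher information. The square root of its density is then bounded in $H^1(\mathbb R)$. The densities are thus uniformly bounded and equicontinuous, and convergence in law implies uniform convergence. ∎

To prove Theorem 1 we may pass to a subsequence on which $x$ converges.

In case (i) take $g=2-4x$, and compute $\Phi(s+\lambda)/\Phi(s)$ from (6) for real $\lambda$. The result shows that $G-Nx$ is asymptotically Gaussian under $p_s$, with variance $1/16\theta$ and mean $-[b-a+\sigma g/(1+w)]/4\theta$. Lemma 2 and (18) give (3).

In cases (ii) and (iii) take $g=1/4x$, so that the two definitions of $\delta$ agree. Replace $s$ by $s(1+\lambda/N)$. Since $g\,\partial_gm=\nu$ and $\mathcal F_b$ is continuous, this multiplies $V$ by $e^{\gamma\nu\lambda+o(1)}$. It multiplies $s^{-A}$ by $\exp[-\lambda(\theta N+a-\theta)+\theta\lambda^2/2+o(1)]$.

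So $sG/N-\theta N$ converges, with all its moments, to a Gaussian of mean $a-\theta-\gamma\nu$ and variance $\theta$. This variable vanishes at $G=Nx$, and Lemma 2 applies. The function $G^{A-1}/\Gamma(A)$ has Laplace transform $s^{-A}$. By Stirling's formula, its tilted density obeys the same local limit with $\gamma=0$. Taking the ratio of the two versions of (18) gives (4). Theorem 1 is proved.

We now treat the shot noise at $\beta=2$, using the known parity factorization [5,17]. In the variable $\xi=1-2T$, the average of $\prod_i\phi(\xi_i)$ with $\phi$ even is a Hankel determinant whose odd moments vanish. It therefore splits into blocks of sizes $N_1$ and $N_2$. Changing variable to $1-\xi^2=4T(1-T)$ gives

$$4P\overset{d}{=}G_1+G_2.$$

Here $G_1$ and $G_2$ are independent conductances for (1), with $\theta=1$ and $(N,a,b)=(N_1,1,\frac12)$ and $(N_2,1,\frac32)$. They remain independent under tilting. The local limits of Lemma 2 pass to their convolution, so it suffices to multiply the Laplace transforms.

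For Theorem 2(ii), reflect both ensembles, so that $\gamma=0$ in each. Take $s=N/[2(1-4x)]$. By (7), the transform of $N-4P$ is asymptotic to

$$K_{N_1}^{1/2,1}K_{N_2}^{3/2,1}\,s^{-N^2/2}F_2(t)^2.$$

Comparison with the gamma density, as above, gives the claim.

For Theorem 2(iii) take $s=N/8x$ and $\delta_i=1-4N_i/s$. The two exponents $A$ add up to $A_-$. The two factors $V$ have product asymptotic to

$$e^{[N_2m(\delta_2)-N_1m(\delta_1)]/2}\rho^{1/2}\delta^{-1/8}.$$

The derivative of $k\,m(1-4k/s)$ with respect to $k$ is $m-\nu=2\ln\rho$. So the exponential equals 1 for even $N$ and is asymptotic to $1/\rho$ for odd $N$. The product changes by a factor $1+o(1)$ under $s\to s(1+\lambda/N)$, and the same comparison applies.

For Theorem 2(i), take $b\in\{\frac12,\frac32\}$, for which $\kappa_b=0$. For an ensemble of size $k$ write

$$\Phi_k^{a,b}(s)=e^{-sk/2+s^2/32+(b-a)s/4}(1+s/4k)^{\kappa_a}\,r_k^{a,b}(s).$$

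By (6), $\ln r_k^{a,b}=O(k^{-1}(1-|s|/4k)^{-3/2})$ in the central region. In the window around $s=4k$, expanding (5) and (7) gives

$$r_k^{a,b}\sim c_k^{a,b}e^{-t^3/12}\mathcal F_b(t),\qquad t=(2k)^{2/3}(1-4k/s),$$

with $c_k^{a,b}$ independent of $t$. Compare the two estimates at large negative $t$. They force $c_k^{a,b}$ to converge to $\lim_{t\to-\infty}e^{t^3/12}/\mathcal F_b(t)$. So $r_k^{a,b}$ has a continuous limit $r_b(t)$ that does not depend on $a$.

We identify $r_{1/2}r_{3/2}$ by a different choice of $a$. Let $\mathcal D_l(z)$ be the $l\times l$ Toeplitz determinant with symbol $e^{2z\cos\vartheta}$. Split $\mathcal D_{2k}$ in the basis $\cos(j-\frac12)\vartheta$, $\sin(j-\frac12)\vartheta$ with $1\le j\le k$, and put $T=\sin^2(\vartheta/2)$ [17]. This gives

$$r_k^{1/2,3/2}\,r_k^{3/2,1/2}=e^{-s^2/16}\mathcal D_{2k}(s/4).$$

Baik, Deift and Johansson [18] proved that $e^{-z^2}\mathcal D_l(z)\to F_2(y)$ when $z\to\infty$ and $(l-2z)/z^{1/3}\to y$. Hence $r_{1/2}(t)r_{3/2}(t)=F_2(-2^{1/3}t)$.

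Now take $s=2N(2-16x)$. Since $\kappa_1=-\frac18$, under the hypotheses of Theorem 2(i) we have

$$\langle e^{-4sP}\rangle\sim e^{-sN/2+s^2/16}(3-16x)^{-1/4}F_2(-2^{1/3}t).$$

Under this tilt, $4P-4Nx$ tends to a centred Gaussian of variance $\frac18$. The analogue of (18) completes the proof of Theorem 2.

To conclude, we have obtained asymptotic equivalents on the whole support for the conductance density at every $\beta>0$, and for the shot noise density at $\beta=2$. Each singularity of the corresponding rate function is replaced by a crossover on the scale $N^{1/3}$. We have not treated the shot noise for $\beta\ne2$, where the parity factorization is unavailable, or leads whose channel numbers differ by an unbounded amount.
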